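# Many-to-One Stable Matching: The Median Without Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sethuraman, Teo, and Qian showed that all agents in a university admissions market can receive their median stable partners simultaneously, and asked how to find this matching without listing every stable matching. The problem is #P-hard in general. We study how its difficulty depends on the number of universities. With $m$ universities, $n$ students, arbitrary quotas, and strict responsive preferences, we compute the median and the exact number of stable matchings in $O(5^{m/2}m^2n)$ arithmetic operations. By contrast, for $n\ge m\ge2$ the maximum number of stable matchings is $(\Theta(n/m))^{\lfloor m/2\rfloor}$. Under the exponential time hypothesis, the dependence on $m$ is optimal up to the base. The main tool is a geometric decomposition that counts the ideals of any poset of width $w$ in time $5^w$ times a polynomial. It also gives the median under the geographic couple constraints of Sethuraman, Teo, and Qian, and it finds sex-equal and balanced stable matchings in time $5^{m/2}$ times a polynomial.

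*Key words:* stable matching; university admissions; median; fairness; counting ideals; poset width; matching with couples

## 1. Introduction

The algorithm of Gale and Shapley [13] finds the stable matching that is best for one side of a market and worst for the other. The remaining stable matchings lie between the two extremes in a distributive lattice. This lattice is represented compactly by the ideals of the rotation poset (Irving and Leather [15], Gusfield and Irving [14]). The representation makes it easy to optimize a linear objective. It is much harder to find the middle of the lattice, because doing so requires counting.

### 1.1. Problem description, motivation, and results

Let each agent sort all stable matchings by its own preference and select its partners in the middle one. Teo and Sethuraman [28] proved that in a one-to-one market these selections form a stable matching. Sethuraman, Teo, and Qian [26] proved the same for university admissions; see also Fleiner [12] and Klaus and Klijn [20]. The construction in [26] starts from a list of all stable matchings, and its authors left efficient computation as an open problem.

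Cheng [8] expressed the median through counts of ideals and proved that finding it is #P-hard. Manasero and Neme [22] recently extended her characterization to many-to-many markets. Kijima and Nemoto [19] gave randomized approximations that rely on an oracle for sampling ideals. Efficient exact algorithms are known for series-parallel, two-dimensional, and interval rotation posets [8]. They are also known for preferences of bounded range, where the poset has bounded pathwidth (Cheng and Rosenbaum [9]).

A distinctive feature of admissions is that the number $m$ of universities can be far smaller than the number $n$ of students. This implies none of the restrictions above, since six universities already produce every poset of width three (Theorem 4.4). Nor does it make enumeration cheap: for $n\ge m\ge2$, the maximum number of stable matchings is $(\Theta(n/m))^{\lfloor m/2\rfloor}$ (Theorem 4.6).

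For strict responsive preferences and arbitrary quotas, we prove the following.

- The number of stable matchings and the median can be computed in $O(5^{m/2}m^2n)$ arithmetic operations (Theorem 4.1). This is linear in $n$ for every fixed $m$, and polynomial whenever $m=O(\log n)$.
- Under the exponential time hypothesis, no algorithm finds the median in time $2^{o(m)}\,\mathrm{poly}(n)$ (Theorem 4.5).
- The same upper bound holds under the geographic couple constraints of [26] (Theorem 4.3). With a larger polynomial factor, it also holds for the NP-hard sex-equal and balanced criteria (Theorem 4.2).

The algorithms rest on a result about arbitrary posets: the ideals of a poset $P$ of width $w$ can be counted in time $5^w\,\mathrm{poly}(|P|)$, with weights if desired (Theorem 3.2). The classical bound is $|P|^{O(w)}$; see Steiner [27]. Fixed-parameter tractability alone can be extracted from general methods, such as Chan's elimination of variables under monotone step constraints [7] or dynamic programming for bounded twin-width (Bonnet et al. [5], Balabán and Hliněný [1]). As far as we can see, those methods give a factor $w^{O(w)}$. We know of no earlier single-exponential bound.

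Our method regards the ideals as points in a region of $\mathbb R^w$ with axis-parallel walls, and counts them by following certain edges of that region and its lower-dimensional analogues. The point of view is close to Lawrence's computation of volumes from vertices [21]. The edges we need are described by trees of tight constraints. There are $w^{w-2}$ trees on $w$ vertices, but once one coordinate is fixed, a feasible tree is determined by a degree vector. This is a nonlinear counterpart of Postnikov's observation that the trees in a triangulation of a root polytope have distinct degree vectors [24].

### 1.2. Organization of the paper

Section 2 describes the model and its rotation poset. Section 3 develops the decomposition and the counting algorithm. Section 4 treats fairness, couples, and lower bounds. Section 5 lists some remaining questions.

## 2. The stable admissions model

There is a set $U$ of $m$ universities, a set $A$ of $n$ students, and a set $\Gamma\subseteq U\times A$ of mutually acceptable pairs. University $u$ has quota $q_u\ge1$. Every agent strictly ranks its acceptable partners and prefers each of them to an empty place.

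A *matching* $\mu\subseteq\Gamma$ gives each student at most one university $\mu(a)$, and each university a set $\mu(u)$ of at most $q_u$ students. A pair $(u,a)\in\Gamma$ *blocks* $\mu$ if $a$ prefers $u$ to $\mu(a)$, and $u$ either has a vacancy or prefers $a$ to a member of $\mu(u)$. A matching with no blocking pair is *stable*.

### 2.1. Definitions and notation

We use two classical facts (Roth and Sotomayor [25, Chapter 5]).

**(F1)** If $\mu$ and $\nu$ are stable, giving every student the better of her two assignments yields a stable matching. So does giving every student the worse one.

**(F2)** All stable matchings match the same students and give each university the same number of students.

Let
$$B(\mu)=\{(u,a)\in\Gamma:\ a\text{ weakly prefers }\mu(a)\text{ to }u\},$$
and write $\mu\le\nu$ if $B(\mu)\subseteq B(\nu)$. The least stable matching $\mu_0$ is found in $O(mn)$ time by university-proposing deferred acceptance.

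Suppose there are $N$ stable matchings. For $1\le k\le N$, the *$k$th quantile matching* gives each student the $k$th best of her $N$ assignments, counted with multiplicity. A *median* is a quantile matching with $k=\lfloor (N+1)/2\rfloor$ or $k=\lceil (N+1)/2\rceil$. It also gives each university a median set of students [26, Theorem 4.3].

An *ideal* of a poset is a downward closed subset. The *width* is the largest size of an antichain, and it equals the least number of chains that partition the poset (Dilworth [10]). An acyclic digraph represents its reachability order, so an arc $\sigma\to\rho$ says that every ideal containing $\rho$ contains $\sigma$.

Operation counts include both elementary steps and arithmetic operations. When we count stable matchings, all integers have $O(m\log(mn))$ bits.

### 2.2. The rotation digraph

The material of this subsection is essentially standard ([14, 15]; Bansal et al. [2]). We include proofs because we need bounds that are linear in $n$ and independent of the quotas.

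Let $\mu$ be stable. Among the students who strictly prefer $u$ to their assignment, let $s_\mu(u)$ be the one that $u$ ranks highest, if there is any. By stability, $u$ is then full and ranks $s_\mu(u)$ below all of $\mu(u)$.

Form a digraph $H_\mu$ on $U$ with an arc $u\to\mu(s_\mu(u))$ whenever $s_\mu(u)$ exists and is matched. It has no loops and all out-degrees are at most one, so its cycles are disjoint. For a cycle $C$, let $\mu/C$ be obtained by moving $s_\mu(u)$ to $u$ for every $u\in C$.

**Lemma 2.1.** *The stable matchings that cover $\mu$ are exactly the matchings $\mu/C$, where $C$ is a cycle of $H_\mu$.*

*Proof.* The moved students come from distinct universities, and every university on $C$ gains one student and loses one. Thus $\mu/C$ is a matching above $\mu$.

Suppose $a$ prefers $u$ to her new assignment. She then prefers $u$ to $\mu(a)$, so $u$ is full and ranks her below all of $\mu(u)$. If $u\in C$, then $a\ne s_\mu(u)$, so $u$ also ranks her below $s_\mu(u)$. Hence $\mu/C$ is stable.

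Now let $\nu>\mu$ be stable, and put $V=\{u:\nu(u)\ne\mu(u)\}$. For $u\in V$, (F2) gives a student $a\in\nu(u)\setminus\mu(u)$. She prefers $u$ to $\mu(a)$, so $b=s_\mu(u)$ exists and $u$ ranks $b$ at least as high as $a$. By stability of $\nu$, student $b$ weakly prefers $\nu(b)$ to $u$. By (F2) she is matched in $\mu$, and therefore $\mu(b)\in V$.

It follows that $V$ contains a cycle $C$, and that $\mu/C\le\nu$. Finally, distinct cycles move disjoint sets of students, so the matchings $\mu/C$ are pairwise incomparable. ∎

By (F1), the sets $B(\mu)$ are closed under union and intersection. Birkhoff's theorem [3] therefore partitions the pairs lying in some but not all of them into classes, called *rotations*. The rotations form a poset $P$ whose ideals $I$ correspond bijectively to the stable matchings $\mu_I$, through
$$B(\mu_I)=B(\mu_0)\cup\bigcup_{\rho\in I}\rho. \tag{1}$$

By Lemma 2.1, adding one rotation $\rho$ to an ideal carries out the moves of one cycle. These moves depend only on $\rho$. Indeed, the pairs of $\rho$ that contain a given student form a segment of her list, and she moves from just below this segment to its top. We say that $\rho$ *involves* the moved students and the universities on the cycle. If $\delta_\rho$ denotes the resulting change in the incidence vector $\chi$, then
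$$\chi(\mu_I)=\chi(\mu_0)+\sum_{\rho\in I}\delta_\rho. \tag{2}$$

**Lemma 2.2.**

(a) *Rotations that involve a common agent are comparable. The width $w$ of $P$ is at most $\min(m,n)/2$.*

(b) *In $O(m^2n)$ time one can find the rotations, a digraph with at most $3mn$ arcs that represents $P$, and a partition of $P$ into $w$ chains.*

*Proof.* (a) If $\rho$ and $\sigma$ are incomparable, each can be added to the ideal of elements lying strictly below $\rho$ or $\sigma$. They therefore come from distinct cycles of one digraph $H_\mu$, and they share no agent. Every rotation involves at least two universities and two students, which bounds the width.

(b) Start from $\mu_0$ and apply cycles until none remains. This lists all rotations in an order compatible with $P$. Students only improve, so there are at most $|\Gamma|$ moves, and each pointer $s_\mu(u)$ only travels down the list of $u$. Apart from advancing these pointers, finding a cycle takes $O(m)$ time. The total time is $O(m^2n)$.

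Join consecutive rotations in each agent's chain by an arc. In addition, for $e=(u,a)\in\Gamma$, let $\kappa(e)$ be the rotation containing $e$, and let $\lambda(e)$ be the first rotation that brings $u$ a student ranked below $a$. If both exist and they differ, add the arc $\kappa(e)\to\lambda(e)$. There are at most $3|\Gamma|$ arcs, and they are found by scanning the lists.

Each rotation brings $u$ a student below all its current ones. So if an ideal $I$ contains $\lambda(e)$, then $u$ holds a student below $a$ in $\mu_I$, and stability gives $e\in B(\mu_I)$. Thus every ideal respects all the arcs.

Conversely, suppose a set $I$ respects the arcs, and consider the right side of (2). The set $I$ meets each agent's chain in an initial segment. At that agent, the vector therefore agrees with a stable matching, namely the one given by the ideal that the segment generates. Hence the vector is a matching $\mu$, and it satisfies (1).

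Suppose $e=(u,a)$ blocks $\mu$. Then $e\notin B(\mu_0)$, so in $\mu_0$ university $u$ is full with students above $a$. It is also full in $\mu$, so it holds a student below $a$ there, and $\lambda(e)\in I$. The stable matching that agrees with $\mu$ at $u$ has $e$ in its set $B$, so $\kappa(e)$ exists. Then $\kappa(e)\in I$, which gives $e\in B(\mu)$, a contradiction. Thus $\mu$ is stable and $I$ is an ideal.

Finally, the university chains are at most $m$ directed paths that cover the digraph. View them as a flow required to pass through every vertex. At most $m$ linear-time searches for a flow-decreasing path produce a minimum such flow, whose value is $w$ by Dilworth's theorem. Decompose it into $w$ paths and assign each rotation to one path through it. ∎

## 3. Geometry of ideals

### 3.1. Decomposition

Picture each chain as a track carrying a slider, whose height records how much of the chain belongs to the ideal. An arc then forbids one slider to be high while another is low.

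Formally, a *track system* has tracks $1,\dots,w$. Track $i$ has *positions* $0,1,\dots,2k_i$. Even positions are *cells* and odd positions are *marks*. Each cell $b$ of track $i$ has a weight $\omega_i(b)$ in a commutative ring. Let $M$ be the total number of cells.

The marks are partitioned into pairs called *links*. A link consists of a *ceiling* $c$ on some track $i$ and a *floor* $f$ on a different track $j$. A vector $z$ of positions *violates* this link if
$$z_i>c\quad\text{and}\quad z_j<f.$$

We require two properties. The first expresses acyclicity, and the second supplies boundary values.

**(T1)** The marks can be numbered so that the numbers increase along each track and every floor has a smaller number than its ceiling.

**(T2)** For all $i\ne j$, some link has its floor on track $i$ and its ceiling on track $j$, and all cells of track $j$ below this ceiling have weight zero.

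Given positions $z$ on a set $S$ of tracks, define
$$W(S,z)=\sum_y\ \prod_{j\notin S}\omega_j(y_j).$$
Here $y$ ranges over the choices of one cell on each track outside $S$ such that $(z,y)$ violates no link *with an end outside $S$*. Links with both ends in $S$ play no part in $W(S,z)$.

We evaluate $W$ only at special arguments. If $z_i$ is a mark, we say that track $i$ *owns* the link containing that mark, and we write $p(i)$ for the track carrying its other end. Suppose this link has ceiling $c$ and floor $f$. It is *tight* if $p(i)\in S$ and
$$\bigl(z_i=c\ \text{ and }\ z_{p(i)}<f\bigr)\qquad\text{or}\qquad\bigl(z_i=f\ \text{ and }\ z_{p(i)}>c\bigr),$$
according as $i$ sits at the ceiling or at the floor. In either case slider $p(i)$ prevents slider $i$ from crossing its mark.

A pair $(S,z)$ is a *frame* if:

1. $z$ violates no link with both ends in $S$;
2. exactly one track $r\in S$, the *root*, sits at a cell;
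3. every other track of $S$ owns a tight link, and repeated application of $p$ leads from it to $r$.

The *degree vector* $d\in\mathbb Z_{\ge0}^S$ of a frame records how many owned links have their ceiling on each track. Its entries sum to $|S|-1$.

**Theorem 3.1.** *Let $(S,z)$ be a frame of a track system, with root $r$ and degree vector $d$.*

(a) *The frame is determined by $S$, $r$, $z_r$, and $d$. Consequently there are at most $5^{w-1}M$ frames.*

(b) *If $|S|=w$, then $W(S,z)=1$. If $|S|<w$ and $z_r=0$, then $W(S,z)=0$.*

(c) *Suppose $z_r>0$. Let $g=z_r-1$ be the mark just below the root, and let $j$ be the track carrying the other end of its link. In $O(w)$ steps one can find a frame $(S,z')$ with $\sum_i z_i'=\sum_i z_i-2$ such that the following holds. If $j\in S$, then $W(S,z)=W(S,z')$. If $j\notin S$, then*
$$W(S,z)=W(S,z')\ \pm\ \sum_b\omega_j(b)\,W\bigl(S\cup\{j\},(z^\circ,b)\bigr). \tag{3}$$
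*Here $z^\circ$ is $z$ with $z_r$ replaced by $g$. The sum runs over the cells $b$ of track $j$ for which $(S\cup\{j\},(z^\circ,b))$ is a frame. The sign is plus if $g$ is a floor and minus if $g$ is a ceiling.*

Parts (b) and (c) give a recurrence that never leaves the set of frames, and part (a) says that this set is small. We illustrate the recurrence before giving the proof.

### 3.2. Example

Take two chains $\rho_1<\rho_2$ and $\sigma_1<\sigma_2$, with further arcs $\rho_1\to\sigma_2$ and $\sigma_1\to\rho_2$. By Theorem 4.4, this is the rotation poset of a market with four universities and eight students.

Each of the two tracks has positions $0,\dots,8$. Cells $4,6,8$ have weight one and stand for taking zero, one, or two elements of the chain. Cells $0$ and $2$ have weight zero. Ceiling $7$ on either track is linked to floor $5$ on the other, which encodes the two arcs. Ceiling $3$ on either track is linked to floor $1$ on the other, which provides (T2).

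Starting from $W(\{1\},0)=0$, equation (3) gives the following values.

| $z_1$ | Mark below | Frames $(z^\circ,b)$ with $\omega_2(b)=1$ | $W(\{1\},z_1)$ |
|---|---|---|---|
| 2 | floor 1 | $(1,4),\ (1,6)$ | $0+2=2$ |
| 4 | ceiling 3 | none | $2$ |
| 6 | floor 5 | $(5,8)$ | $2+1=3$ |
| 8 | ceiling 7 | $(7,4)$ | $3-1=2$ |

There are $2+3+2=7$ ideals. Five contain $\rho_1$ and two contain $\rho_2$. By symmetry, the median is $\{\rho_1,\sigma_1\}$.

The frames with $S=\{1,2\}$ trace the two staircases that bound the feasible region, one for each degree vector. For instance, the descent in part (c) runs
$$(7,4)\to(7,2)\to(6,1)\to(4,1)\to(3,0),$$
and all these frames have $d=(1,0)$.

### 3.3. Proof of Theorem 3.1

The main step compares two frames.

**Lemma 3.1.** *Let $(S,z)$ and $(S,\tilde z)$ be frames with the same root $r$ and with $z_r=\tilde z_r$. Let their degree vectors be $d$ and $\tilde d$. If $G=\{i\in S:z_i>\tilde z_i\}$ is nonempty, then $\sum_{i\in G}d_i>\sum_{i\in G}\tilde d_i$.*

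*Proof.* Let $p$ and $\tilde p$ be the two parent maps. Say that a link *counts* if its ceiling lies on a track of $G$. We compare the numbers of owned links that count. In each step, $c$ and $f$ denote the ceiling and floor of the link in question. Note that $r\notin G$.

*In $z$, every link owned by a track $i\in G$ counts.* This is clear if $i$ sits at the ceiling. Otherwise $\tilde z_i<z_i=f$. Since $\tilde z$ does not violate the link, and the link is tight in $z$, we have $\tilde z_{p(i)}\le c<z_{p(i)}$. Hence $p(i)\in G$.

*In $\tilde z$, fewer than $|G|$ of the links owned by tracks of $G$ count.* Suppose the link owned by $i\in G$ counts. We claim that $\tilde p(i)\in G$. This is clear if $i$ sits at the floor. Otherwise $z_i>\tilde z_i=c$, so $z_{\tilde p(i)}\ge f>\tilde z_{\tilde p(i)}$, which proves the claim. But $\tilde p$ leads from $G$ to $r$, so some $i\in G$ has $\tilde p(i)\notin G$.

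*If a track $i\notin G$ owns a link that counts in $\tilde z$, it owns the same link in $z$.* The ceiling is not on track $i$, so $\tilde z_i=f$ and $k=\tilde p(i)$ belongs to $G$. Then $z_k>\tilde z_k>c$, which forces $z_i\ge f$. As $i\notin G$, we get $z_i=f$.

The three statements together prove the lemma. ∎

*Proof of Theorem 3.1.* (a) If two frames with the same $S$, $r$, and $z_r$ differ, then Lemma 3.1 applies to them in one order or the other. Their degree vectors therefore differ.

There are $M$ choices of the root and its cell. If $|S|=k+1$, there are $\binom{w-1}{k}$ choices of $S$ and at most $\binom{2k}{k}\le4^k$ choices of $d$. The number of frames is thus at most
$$M\sum_{k=0}^{w-1}\binom{w-1}{k}4^k=5^{w-1}M.$$

(b) The first assertion holds by definition. For the second, choose $j\notin S$ and take the link from (T2) with its floor on $r$ and its ceiling on $j$. The root lies below that floor. So every $y$ in the sum has $y_j$ below the ceiling, where the weights vanish.

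(c) Let $\ell$ be the link containing $g$, and let $g'$ be its other end, on track $j$. Let $z^-$ be $z$ with $z_r$ replaced by $g-1$.

We repeatedly use one observation. Moving a slider among a mark and its two adjacent cells changes its comparison with no other mark. Such a move can therefore affect only the link containing that mark.

**Case 1: $j\notin S$.** No link inside $S$ is affected, so $(S,z^-)$ is a frame. Take $z'=z^-$.

Suppose $g$ is a ceiling. Then $\ell$ is never violated when the root is at $g$ or $g-1$, so $W(S,z^-)=W(S,z^\circ)$. To obtain $W(S,z)$, we subtract from this the terms of $W(S,z^\circ)$ with $y_j<g'$.

Suppose $g$ is a floor. Then $W(S,z)=W(S,z^\circ)$. This sum consists of the terms of $W(S,z^-)$ together with the terms of $W(S,z^\circ)$ that have $y_j>g'$.

In both situations, the correction consists of the terms of $W(S,z^\circ)$ in which $\ell$ is tight, with owner $r$. Group them by $b=y_j$. The relevant cells $b$ are those that make $\ell$ tight and violate no link between $S$ and $j$. These are exactly the cells for which $(S\cup\{j\},(z^\circ,b))$ is a frame, with root $j$ and $p(r)=j$. This gives (3).

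**Case 2: $j\in S$.** There are four possibilities.

*(i) $g$ is a ceiling and $z_j>g'$.* Take $z'=z^-$. No track owns $\ell$, and it remains unviolated.

*(ii) $g$ is a ceiling and $z_j=g'$.* Here $j$ owns $\ell$ and $p(j)=r$. Set $z'_r=g$ and $z'_j=g'-1$. Now $r$ owns $\ell$, the link is tight, and $j$ is the root. The only change in the tree is the reversal of this edge.

*(iii) $g$ is a floor and $z_j<g'$.* Take $z'=z^-$. Again $\ell$ is neither owned nor violated.

*(iv) $g$ is a floor and $z_j>g'$.* First move the root to $g$. It now owns the tight link $\ell$, with $p(r)=j$. All tracks of $S$ sit at marks, and $p$ has a unique cycle, which passes through $r$.

Some track $k$ on this cycle sits at a ceiling. To see this, note that if $i$ sits at a floor, then $p(i)$ sits above the corresponding ceiling. By (T1), the mark $z_{p(i)}$ then has a larger number than the mark $z_i$. This cannot hold all the way around a cycle.

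Lower slider $k$ by one position, to a cell. This affects only the link it owned, which remains unviolated and is owned by no other track. The cycle is broken at $k$, so the result $z'$ is a frame with root $k$.

These possibilities are exhaustive. If $g$ is a ceiling, then $z_j<g'$ would violate $\ell$. If $g$ is a floor, then $z_j=g'$ would make $j$ the owner of a link that is not tight.

In each case the sum of the positions falls by two, and $z'$ is found in $O(w)$ steps. Only links with both ends in $S$ are affected, so $W(S,z')=W(S,z)$. ∎

### 3.4. Consequences

Let a poset $P$ be partitioned into chains $C_1,\dots,C_w$, and let ring elements $\eta_i(v)$ be given for $0\le v\le|C_i|$. The *weight* of an ideal $I$ is $\prod_i\eta_i(|I\cap C_i|)$. Let $Z_i(v)$ be the total weight of the ideals with $|I\cap C_i|=v$.

**Theorem 3.2.** *Given an acyclic digraph $(P,E)$ and a partition of its reachability order into $w\ge1$ chains, all the values $Z_i(v)$ can be computed in*
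$$O\bigl(|P|+w\,5^w(|E|+w^2)\bigr)$$
*operations. In particular, the ideals of any poset $P$ of width $w$ can be counted in time $5^w\,\mathrm{poly}(|P|)$.*

*Proof.* We first build a track system. On track $i$, represent the elements of $C_i$, in order, by consecutive blocks of marks. For each arc $\sigma\to\rho$ between different chains, create a link with its floor in the block of $\sigma$ and its ceiling in the block of $\rho$. Blocks may be empty.

For every ordered pair $i\ne j$, add an auxiliary link with its floor on $i$ and its ceiling on $j$. On each track, place the auxiliary floors first, the auxiliary ceilings next, and the blocks last.

Let $b_i(v)$ be the cell immediately after the auxiliary marks and the first $v$ blocks of track $i$. Set
$$\omega_i(b)=\sum_{v:\ b_i(v)=b}\eta_i(v).$$
Property (T2) is immediate. For (T1), number all auxiliary floors first, then all auxiliary ceilings, and then the blocks in a topological order. The number of cells is $M\le2|E|+2w^2$.

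Initial segments of lengths $v_1,\dots,v_w$ form an ideal exactly when $(b_1(v_1),\dots,b_w(v_w))$ violates no link. Hence
$$Z_i(v)=\eta_i(v)\,W(\{i\},b_i(v)),$$
and each pair $(\{i\},b_i(v))$ is a frame.

Evaluate these frames recursively by Theorem 3.1, storing every value. The recursion terminates, because each call either enlarges $S$ or keeps $S$ and lowers $\sum_i z_i$. For each root cell, store the values in a binary trie indexed by an $O(w)$-bit encoding of $(S,d)$. By part (a), this identifies a frame in $O(w)$ steps.

It remains to bound the cost of the sums in (3). For a position on track $i$, the positions on track $j$ that violate no link with it form an interval. All these intervals can be tabulated in $O(wM)$ steps. The range of $b$ in (3) is the intersection of at most $w$ of them with the half-line that makes $\ell$ tight, so it is found in $O(w)$ steps.

Moreover, a frame occurs as a term in at most one sum. In $(S\cup\{j\},(z^\circ,b))$, the root is $j$, and $r$ is the only track with parent $j$. This recovers $(S,z)$. The total number of terms is therefore at most the number of frames, and the evaluation takes $O(w5^wM)$ operations.

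For the last assertion, find a minimum chain partition by bipartite matching, set every $\eta_i(v)=1$, and return $\sum_vZ_1(v)$. ∎

## 4. Applications

Throughout this section, $w$ denotes the width of the poset under discussion. For a rotation poset, $w\le\lfloor m/2\rfloor$ by Lemma 2.2. If there are no rotations, the stable matching is unique and the algorithmic claims are trivial.

### 4.1. Fairness

**Theorem 4.1.** *For every instance of the model in §2, the following can be computed exactly in $O(5^wm^2n)$ operations, and hence in $O(5^{m/2}m^2n)$ operations:*

(a) *the number $N$ of stable matchings;*

(b) *for every acceptable pair, the number of stable matchings that contain it;*

(c) *any specified quantile matching, and in particular a median.*

*Proof.* Apply Lemma 2.2 and then Theorem 3.2 with unit weights. The operation bound follows from $|E|\le3mn$ and $w^2\le mn$. We have $N=\sum_vZ_1(v)$.

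If $\rho$ is the $t$th element of $C_i$, the number of ideals containing it is
$$N_\rho=\sum_{v\ge t}Z_i(v).$$
By (2), the counts in (b) are the entries of $N\chi(\mu_0)+\sum_\rho N_\rho\delta_\rho$.

For (c), we use Cheng's characterization [8], whose proof is short. The $k$th best assignment of student $a$ is at least as good as $u$ exactly when $(u,a)\in B(\mu)$ for at least $k$ stable matchings $\mu$. By (1), the $k$th quantile matching is therefore $\mu_I$ for the ideal $I=\{\rho:N_\rho\ge k\}$. ∎

Dividing the counts in (b) by $N$ gives the average of all stable matchings. This is the fractional solution to which the bin-packing procedure of [26] is applied.

One can also sample a stable matching exactly uniformly with $w$ runs of the algorithm. Draw $|I\cap C_1|$ with probabilities proportional to $Z_1$, set the weights of its other values to zero, and continue with the next chain.

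Other fairness criteria compare the two sides in aggregate. Let $R_A(\mu)$ be the sum of the ranks that the students give their partners, and define $R_U(\mu)$ likewise for the universities. A *sex-equal* stable matching minimizes $|R_A-R_U|$, and a *balanced* one minimizes $\max(R_A,R_U)$. Both problems are NP-hard (Kato [17], Feder [11]).

**Theorem 4.2.** *Fix $t\ge1$, and let $\gamma^1,\dots,\gamma^t\in\{0,\dots,L\}^\Gamma$. In time $5^w\,\mathrm{poly}(m,n,L)$, one can count the stable matchings with each possible value of $(\gamma^1\cdot\chi,\dots,\gamma^t\cdot\chi)$, and find one with any attained value. In particular, sex-equal and balanced stable matchings can be found in time $5^{m/2}\,\mathrm{poly}(m,n)$.*

*Proof.* Work over the integer Laurent polynomials in $X_1,\dots,X_t$. Give rotation $\rho$ the monomial $\prod_kX_k^{\gamma^k\cdot\delta_\rho}$, and let $\eta_i(v)$ be the product of the first $v$ monomials on $C_i$. By (2), the required counts are the coefficients of
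$$\prod_kX_k^{\gamma^k\cdot\chi(\mu_0)}\ \sum_vZ_1(v).$$

The rotations contain at most $mn$ moves altogether, so all exponents in the recurrence have absolute value at most $Lmn$. The coefficients have $O(m\log(mn))$ bits. Each ring operation therefore takes polynomial time.

To recover a matching, fix the numbers $|I\cap C_i|$ one at a time, keeping the desired coefficient positive. For the last assertion, take the two rank vectors as costs. ∎

### 4.2. Admissions with couples

In the model of [26, §4.2], some students form disjoint couples, and each couple partitions the universities into groups. Both partners list the groups in the same order, with the acceptable universities of each group appearing consecutively. They may disagree within a group. Stability refers to the individual lists.

Call a stable matching *admissible* if any two partners who are both matched are placed in the same one of their groups. When admissible matchings exist, their median is admissible [26, Theorem 4.5].

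**Theorem 4.3.** *In this model, the number of admissible matchings can be computed in $O(5^{m/2}m^2n)$ operations. If it is positive, any specified quantile of the admissible matchings can be computed within the same bound.*

*Proof.* By (F2), we may ignore any couple with an unmatched partner. For every other couple and every $l$, admissibility requires that one partner is placed in the first $l$ groups if and only if the other is.

For a student $a$, this event is impossible if she lists no university in those groups. Otherwise it says that $(u,a)\in B(\mu)$, where $u$ is the last such university on her list. By (1), the event is either constant or of the form $\rho\in I$. Each requirement therefore is vacuous, is unsatisfiable, forces a rotation in or out, or adds two opposite arcs. There are $O(mn)$ requirements.

Add these arcs to the digraph of Lemma 2.2. Propagate forced inclusions backward along arcs and forced exclusions forward. If a requirement is unsatisfiable, or a rotation is forced both ways, then no admissible matching exists. Otherwise delete the forced rotations and contract the strongly connected components. The ideals of the resulting acyclic digraph correspond bijectively to the admissible matchings.

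A path between two unforced rotations contains no forced rotation. Comparable unforced rotations therefore remain comparable or are merged, so the width does not increase. The university paths still cover the digraph, and a minimum chain partition is found as in Lemma 2.2.

Theorem 3.2 now gives the number of admissible matchings, and the number $N_\rho$ of those containing each rotation. The set $\{\rho:N_\rho\ge k\}$ respects all arcs and all forced values. As in Theorem 4.1, it is the $k$th quantile. ∎

### 4.3. Limits of computation and of enumeration

Blair [4] showed that every finite distributive lattice is a lattice of stable matchings; see also [15]. When quotas are allowed, the number of universities required can be determined exactly.

**Theorem 4.4.** *A finite poset $P$ is the rotation poset of a market with $m$ universities if and only if its width is at most $\lfloor m/2\rfloor$. In that case $2|P|$ students suffice.*

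*Proof.* Necessity is Lemma 2.2(a). For sufficiency, partition $P$ into nonempty chains $C_1,\dots,C_w$. For each chain create universities $u_i$ and $v_i$, both with quota $|C_i|$. Any further universities have empty lists. For each $\rho\in C_i$ create students $a_\rho$ and $b_\rho$. The preferences are as follows.

- Student $a_\rho$ lists $v_i$ first, then all $u_j$ with $j\ne i$, and $u_i$ last.
- Student $b_\rho$ lists $u_i$ and then $v_i$.
- University $v_i$ lists the students $b_\rho$ of its chain first, followed by the students $a_\rho$ of its chain in increasing order of $\rho$.
- University $u_i$ lists the students $a_\rho$ of its chain first, followed by the students $b_\rho$ of its chain in increasing order of $\rho$. Each $a_\sigma$ with $\sigma\notin C_i$ is inserted into this second part so that she precedes $b_\rho$ exactly when $\sigma<\rho$.

The insertion is possible because $\{\rho\in C_i:\sigma<\rho\}$ is a final segment of $C_i$.

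For an ideal $I$, let $\nu_I$ give $a_\rho$ and $b_\rho$ their first choices if $\rho\in I$, and their last choices otherwise. In $\nu_\varnothing$ every university has its favorite students, so this matching is stable. By (F2), it is the least stable matching.

Suppose $\nu_I$ is stable, and consider $H_{\nu_I}$. If $C_i\subseteq I$, then $u_i$ and $v_i$ hold only students at their first choices, so no arc enters them. Otherwise let $\rho_i$ be the least element of $C_i\setminus I$. Then $s(v_i)=a_{\rho_i}$, which gives the arc $v_i\to u_i$.

If $I\cup\{\rho_i\}$ is an ideal, then $s(u_i)=b_{\rho_i}$. This closes a two-cycle, whose moves produce $\nu_{I\cup\{\rho_i\}}$. If it is not an ideal, then $s(u_i)=a_\sigma$ for some $\sigma\in C_j\setminus I$ with $j\ne i$ and $\sigma<\rho_i$. This gives an arc $u_i\to u_j$ with $\rho_j<\rho_i$, and arcs of this kind cannot form a cycle.

The two-cycles just described are therefore the only cycles. By Lemma 2.1 and induction, the stable matchings are exactly the $\nu_I$, ordered by inclusion of ideals. ∎

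The counting exponential time hypothesis (#ETH) states that for some $\varepsilon>0$, the satisfying assignments of a 3-CNF formula with $k$ variables cannot be counted in time $O(2^{\varepsilon k})$. It follows from the ordinary exponential time hypothesis. Brand, Dell, and Roth [6] proved that under #ETH, the independent sets of a bipartite graph with $k$ vertices cannot be counted in time $2^{o(k)}$.

The next proof uses the median to compare two counts, in the spirit of Cheng's hardness argument [8], while keeping the width under control.

**Theorem 4.5.** *For every $\beta>1$, a median can be found in time $\beta^m\,\mathrm{poly}(m,n)$ if and only if the ideals of a poset of width $w$ can be counted in time $\beta^{2w}\,\mathrm{poly}(|P|)$. Under #ETH, no algorithm finds the median in time $2^{o(m)}\,\mathrm{poly}(n)$, even when the number of stable matchings is odd.*

*Proof.* A counting algorithm gives $N$. It also gives each $N_\rho$, which is the number of ideals of $P\setminus\{\sigma:\sigma\le\rho\}$. Since $2w\le m$, this proves one direction.

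For the other direction, write $\iota(Q)$ for the number of ideals of a poset $Q$. Given $P$, add an isolated element to obtain $P'$. Then $\iota(P')=2\iota(P)$ is even, and $P'$ has width $w+1$. Put $K=|P|+3$, so that $\iota(P')+1<K^{w+1}$.

For $1\le t<K^{w+1}$, we construct a poset $Q_t$ with exactly $t$ ideals. If $t<K$, take a chain of $t-1$ elements. Otherwise write $t=Kt'+t''$ with $0\le t''<K$. Take the disjoint union of $Q_{t'}$ and a chain of $K-1$ elements, and place a chain of $t''$ elements above it. Then $Q_t$ has $Kt'+t''$ ideals, width at most $w+1$, and at most $2K(w+1)$ elements.

For odd $t$, place a new element $*$ above all of $P'$, and place $Q_t$ above $*$. In this poset, $\iota(P')$ ideals omit $*$ and $t$ ideals contain it, so the total is odd. Realize it by Theorem 4.4 with $2w+2$ universities. Student $a_*$ receives her first choice in the median exactly when $t>\iota(P')$. Binary search over odd $t$ determines $\iota(P)$ with polynomially many median computations.

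Finally, orient a bipartite graph from one side to the other. Its independent sets are the antichains of the resulting poset, and antichains correspond bijectively to ideals. The width is at most the number $k$ of vertices. A $2^{o(m)}\,\mathrm{poly}(n)$ median algorithm would therefore count independent sets in time $2^{o(k)}$. ∎

We close by determining how long the list of all stable matchings can be. For one-to-one markets, Karlin, Oveis Gharan, and Weber [16] proved a simply exponential bound. It was sharpened by Palmer and Pálvölgyi [23] and by Kawarabayashi, Wada, and Yoneda [18]. The entropy step below follows the method of [23].

**Theorem 4.6.** *Let $n\ge m\ge2$ and $h=\lfloor m/2\rfloor$. The maximum number $F(m,n)$ of stable matchings satisfies*
$$(n/m)^h\le F(m,n)\le2\cdot16^m(1+2n/h)^h.$$
*Thus $F(m,n)=(\Theta(n/m))^{\lfloor m/2\rfloor}$, with absolute implied constants.*

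*Proof.* For the lower bound, apply Theorem 4.4 to $h$ unrelated chains of $\lfloor n/(2h)\rfloor$ elements each. Give any unused students empty lists.

For the upper bound, let $R$ be a set of $m$ students, and let $P_R$ be the set of rotations that move one of them. Call $I\cap P_R$ the *trace* of the ideal $I$. We first bound the number of traces, and then choose $R$ so that traces leave little undetermined.

*There are at most $16^m$ traces.* Label each $\rho\in P_R$ by a pair $(u,a)$ such that $\rho$ moves $a\in R$ to $u$. Distinct rotations receive distinct labels. By Lemma 2.2(a), the labels partition $P_R$ into $m$ university chains, and also into $m$ student chains. Two chains of different kinds share at most one element. A trace is determined by the lengths of its initial segments in these $2m$ chains.

Choose a trace uniformly. Reveal these lengths in the order of independent uniform times in $[0,1]$. Fix the trace, a chain, and that chain's time $\theta$. Each element of the chain has already been revealed through its other chain with probability $\theta$, independently of the others.

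On either side of the true endpoint of the segment, the expected number of consecutive unrevealed elements is at most $(1-\theta)/\theta$. The expected number of lengths still possible is therefore at most $(2-\theta)/\theta$. By the chain rule and Jensen's inequality, the entropy of the trace is at most
$$2m\int_0^1\log\frac{2-\theta}{\theta}\,d\theta=2m\log4.$$

*Choice of $R$.* Call a rotation *undetermined* by a trace if it belongs to some but not all ideals with that trace. Fix an ideal $I$ and choose $R$ uniformly at random.

The rotations in a university's chain bring it distinct students. Starting from the boundary of $I$, walk along this chain in either direction. The expected number of rotations passed before one brings a student of $R$ is at most $(n-m)/(m+1)\le n/m$. That rotation and all those beyond it are determined by the trace.

There are $m$ universities and two directions, and every rotation lies in at least two university chains. So the expected number of undetermined rotations is at most $n$. By Markov's inequality and averaging, some $R$ leaves at most $2n$ rotations undetermined for at least half of all ideals.

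These undetermined rotations can be covered by $h$ chains. By the arithmetic–geometric mean inequality, at most $(1+2n/h)^h$ ideals share any such trace. This proves the upper bound. The final assertion follows because $m\le3h$. ∎

## 5. Concluding remarks

In an admissions market with strict responsive preferences, the exponential cost of finding the median can be confined to the number of universities. Students enter the operation count only linearly, although the number of stable matchings can grow like $n^{\lfloor m/2\rfloor}$. The general problem remains #P-hard, so the algorithm is efficient only when $m$, or more precisely the width of the rotation poset, is small.

We do not know whether the base $\sqrt5$ is best possible. By Theorem 4.5, improving it is equivalent to improving the base $5$ for counting ideals. Another question concerns side constraints that forbid two sliders from both being high. The descent in Theorem 3.1(c) relies on every constraint being an implication, and we do not know whether a single-exponential bound survives without that property.
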